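# Random density matrices: Rate–distortion function and covering numbers for the Bures distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many classical bits are needed to specify a mixed quantum state to a given fidelity? We study this question in large dimension $n$, with the error measured by the squared Bures distance $\varepsilon$. For every unitarily invariant ensemble whose rescaled spectrum converges without loss of trace, we prove that Shannon's rate–distortion function divided by $n^2$ converges at every $\varepsilon>0$. The limit is given by a variational formula. The worst case over all ensembles also has a limit. We further determine the logarithm of the covering number of the states of rank at most $r$, with centres of rank at most $r$, up to $O(nr\sqrt\varepsilon+r\log n)$, uniformly in $n$, $r$ and $\varepsilon\le1$. At full rank the leading term is $\frac12(n^2-1)\log(1/4\varepsilon)$. For Hilbert–Schmidt states we evaluate the small-$\varepsilon$ constant in closed form. The proofs rest on an expansion, with positive terms, of all moments of the root fidelity between two randomly oriented states of given spectra.

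## I. INTRODUCTION

A classical record of a quantum state has finite length and is therefore approximate. The trade-off between length and accuracy matters whenever states are stored or transmitted classically, or replaced by a finite net in a proof. Accuracy is commonly measured by the fidelity $\mathcal F$ or the Bures distance $d_B$ [1],

$$
\sqrt{\mathcal F(\rho,\sigma)}=\|\sqrt\rho\sqrt\sigma\|_1,\qquad D(\rho,\sigma)=d_B^2(\rho,\sigma)=2-2\sqrt{\mathcal F(\rho,\sigma)} .\tag{1}
$$

Two quantities describe this trade-off. A *source* is a probability distribution $P$ on the states of $\mathbb C^n$. Its rate–distortion function is

$$
R_P(\varepsilon)=\inf\{I(\rho;\sigma):\ \rho\sim P,\ \langle D(\rho,\sigma)\rangle\le\varepsilon\}.\tag{2}
$$

Here $I$ is the classical mutual information in nats, and the infimum runs over joint distributions of two density matrices. By Shannon's theorem, $R_P(\varepsilon)$ is the least description length per state for a long sequence of independent samples [2].

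The second quantity is the covering number $\mathcal N_{n,r}(\varepsilon)$ of the set $\mathcal S_{n,r}$ of states of rank at most $r$. It is the least size of a subset of $\mathcal S_{n,r}$ that contains, for each $\rho\in\mathcal S_{n,r}$, a state $\sigma$ with $D(\rho,\sigma)\le\varepsilon$.

Typical Bures distances between random states are well understood. Życzkowski and Sommers [3] obtained a determinantal generating function for the moments of the root fidelity under induced measures. Laha, Aggarwal and Kumar [4] computed the mean of $D$. Laha and Kumar [5] computed its variance and proposed a gamma approximation to its density, noting that two cumulants cannot capture the tails. Both $R_P$ and $\mathcal N_{n,r}$ depend on those tails, since they are governed by Bures balls of probability $e^{-cn^2}$.

Rate–distortion results are known for pure qubit states [6] and for Grassmannians with the chordal distance [7]. Volumetric arguments of the kind used in Refs. [8,9] give covering numbers up to factors exponential in the number of parameters. At fixed $\varepsilon$, this uncertainty has the same order as the answer. The Bures volume [10] governs the limit $\varepsilon\to0$ at fixed $n$. It does not by itself control fixed $\varepsilon$, because every state lies within squared distance $O(1/n)$ of the boundary.

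In this work we obtain three main results.

1. For unitarily invariant sources with a limiting spectrum and no loss of trace, $n^{-2}R_P(\varepsilon)$ converges for every $\varepsilon>0$ to a variational expression (Theorem 2).
2. We determine $\log\mathcal N_{n,r}(\varepsilon)$ for all $n\ge2$, $r\le n$ and $\varepsilon\le1$, with error $O(nr\sqrt\varepsilon+r\log n)$ (Theorem 3).
3. The worst-case rate also has a limit. It equals $\frac12\log(1/4\varepsilon)+O(\sqrt\varepsilon)$ at high fidelity and has the order of the squared fidelity at low fidelity (Theorem 5).

The variational expression is not a closed form, and we do not determine the exact exponent of $\mathcal N_{n,r}$ at fixed $\varepsilon$.

Section II derives the moment formula. Section III treats the rate–distortion function and Sec. IV the covering numbers. Section V applies the results to particular sources, and Sec. VI concludes. The longer proofs are in the appendixes.

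## II. MOMENTS OF THE FIDELITY BETWEEN STATES OF GIVEN SPECTRA

We first fix notation. The *root spectrum* of a state with eigenvalues $p_1\ge\dots\ge p_n$ is the unit vector $x=(\sqrt{p_i})$. The states with root spectrum $x$ form the *orbit* of $x$, which carries a uniform distribution. Uhlmann's theorem [1] states that

$$
d_B(\rho,\sigma)=\min\{\|z-w\|_2:\ zz^\dagger=\rho,\ ww^\dagger=\sigma\}.\tag{3}
$$

For states in $\mathcal S_{n,r}$ one may take $z$ and $w$ of size $n\times r$. If two states have root spectra $x,y$ and relative eigenbasis $U$, then $\sqrt{\mathcal F}=\|XUY\|_1$, where $X=\operatorname{diag}x$ and $Y=\operatorname{diag}y$.

We write $s_\mu$ for the Schur polynomials, $f^{\mu/\nu}$ for the number of standard tableaux of shape $\mu/\nu$, and $\Delta(l)=\prod_{i<j}(l_i-l_j)$. Standard facts about these objects are in Ref. [11]. Partitions have at most $n$ rows. The staircase $\delta=(n-1,\dots,1,0)$ satisfies $s_\delta(x)=\prod_{i<j}(x_i+x_j)$.

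**Theorem 1.** *Let $x,y\in(0,\infty)^n$ and let $U$ be Haar distributed on $U(n)$. For every integer $k\ge0$,*

$$
\big\langle\|XUY\|_1^k\big\rangle=\sum_{\mu\supseteq\delta,\ |\mu/\delta|=k}f^{\mu/\delta}\,\frac{s_\delta(1^n)}{s_\mu(1^n)}\,\frac{s_\mu(x)}{s_\delta(x)}\,\frac{s_\mu(y)}{s_\delta(y)} .\tag{4}
$$

*Proof.* Let $\xi$ be the vector of singular values of $XUY$. Repeated use of Pieri's rule gives

$$
\Big(\sum_i\xi_i\Big)^k=\sum_{|\mu/\delta|=k} f^{\mu/\delta}\frac{s_\mu(\xi)}{s_\delta(\xi)},\qquad 
\frac{s_\mu(\xi)}{s_\delta(\xi)}=\frac{\det[(\xi_i^2)^{(\mu_j+n-j)/2}]}{\Delta(\xi^2)} .
$$

Divide the last ratio by its value at $\xi=1^n$. The result is the Gelfand–Naimark spherical function $\phi_\mu$ of $GL(n,\mathbb C)$, with integer or half-integer exponents. For arbitrary exponents, spherical functions satisfy $\langle\phi_\mu(XUY)\rangle=\phi_\mu(X)\phi_\mu(Y)$ [12,13]. Averaging term by term proves Eq. (4). ∎

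For example, with $n=2$ and $k=1$, Eq. (4) tends to $2/3$ as both states become pure, in agreement with Ref. [3]. Averaged over Hilbert–Schmidt spectra, the cases $k=1,2$ give the quantities studied in Refs. [4,5].

All terms in Eq. (4) are positive, which has two consequences. First, the generating function

$$
Z(x,y;\tau)=\big\langle e^{\tau\|XUY\|_1}\big\rangle=\sum_{k\ge0}\frac{\tau^k}{k!}\big\langle\|XUY\|_1^k\big\rangle\tag{5}
$$

can be estimated by its largest term, as in the character expansion method [14].

Second, any single term is a lower bound. For $\mu=2\lambda+\delta$ we have $s_\mu(x)/s_\delta(x)=s_\lambda(x^2)$. Hence, for every partition $\lambda$ of $N$ and every state $\rho$ with spectrum $p$,

$$
\big\langle\mathcal F(\rho,U\rho U^\dagger)^N\big\rangle\ge f^{(2\lambda+\delta)/\delta}\,\frac{s_\lambda(p)^2}{s_\lambda(1^n)} .\tag{6}
$$

By continuity this includes singular $\rho$.

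## III. RATE–DISTORTION FUNCTION AT ARBITRARY DISTORTION

### A. A fixed spectrum

**Proposition 1.** *The uniform source on the orbit of $x$ has, for every $\varepsilon>0$, the rate–distortion function*

$$
R_x(\varepsilon)=\sup_{\tau\ge0}\Big[\tau\Big(1-\frac\varepsilon2\Big)-\max_{\|y\|=1}\log Z(x,y;\tau)\Big].\tag{7}
$$

*Proof.* We use the standard duality argument for symmetric sources [2]. Apply the Gibbs variational inequality to the conditional law of $\rho$ given $\sigma$. This gives

$$I(\rho;\sigma)-\tau\langle\sqrt{\mathcal F}\rangle\ge-\max_y\log Z(x,y;\tau).$$

Now take a maximizing $y$, and give $(\rho,\sigma)$ the density $e^{\tau\sqrt{\mathcal F}}/Z$ with respect to the product of the two orbit measures. Both marginals are uniform, and equality holds. The function $R_x$ is finite, convex and nonincreasing on $(0,\infty)$, so Legendre duality gives Eq. (7). ∎

### B. Random spectra in large dimension

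A *profile* is a continuous, piecewise linear, nonincreasing function $\psi$ on $[0,1]$ with $\psi(u)>1-u$. It defines partitions $\mu=\mu^{(n)}(\psi)$ by $\mu_i=\lceil n\psi(i/n)\rceil$. Then

$$k=|\mu/\delta|=|\psi|\,n^2+O(n),\qquad |\psi|=\int_0^1(\psi(u)-1+u)\,du.$$

We need two published limit theorems.

* Morales, Pak and Tassy [15] consider skew shapes whose boundaries stay within a bounded distance of dilates of fixed piecewise linear curves. If such a shape has $k$ cells and $f$ standard tableaux, then $k^{-1}(\log f-\frac k2\log k)$ converges. The limit is given there by a variational problem for lozenge tilings.
* Guionnet and Zeitouni [16] consider uniformly bounded real diagonal matrices $A_n,B_n$ with limiting spectral distributions $\kappa,\nu$. Then $n^{-2}\log\langle e^{n\operatorname{tr}A_nUB_nU^\dagger}\rangle$ converges to a limit $\mathcal I(\kappa,\nu)$ that depends only on $\kappa$ and $\nu$.

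The first theorem and Weyl's dimension formula give the limits

$$
\begin{aligned}
c(\psi)&=\lim_{n\to\infty} \frac1{n^2}\log\frac{n^kf^{\mu/\delta}}{k!},\\
E(\psi)&=\lim_{n\to\infty} \frac1{n^2}\log\frac{s_\mu(1^n)}{s_\delta(1^n)}=\frac12\int_0^1\!\!\int_0^1\log\Big(\frac12+\frac{\psi(u)-\psi(v)}{2(v-u)}\Big)du\,dv .
\end{aligned}\tag{8}
$$

Let $\kappa_\psi$ be the law of $\psi(u)+1-u$ for uniform $u$, and let $\kappa_0$ be uniform on $[0,2]$. Suppose the entries of $a\in\mathbb R^n$ stay in a compact subset of $(0,\infty)$ and have limiting distribution $\alpha$. The second theorem and the Harish-Chandra–Itzykson–Zuber formula give

$$
J(\psi,\alpha)=\lim_{n\to\infty}\frac1{n^2}\log\frac{s_\mu(a)\,s_\delta(1^n)}{s_\delta(a)\,s_\mu(1^n)}=\mathcal I(\kappa_\psi,\log_*\alpha)-\mathcal I(\kappa_0,\log_*\alpha),\tag{9}
$$

where $\log_*\alpha$ is the image of $\alpha$ under the logarithm. For such $\alpha$ and $t>0$, define

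$$
\Phi(\alpha,t)=\sup_{\beta,\psi}\big[c(\psi)+|\psi|\log t+E(\psi)+J(\psi,\alpha)+J(\psi,\beta)\big].\tag{10}
$$

Here $\psi$ runs over profiles, and $\beta$ runs over probability measures with compact support in $(0,\infty)$ and second moment at most one.

Appendix A shows that $\Phi(\cdot,t)$ is $t$-Lipschitz in the Wasserstein distance $W_2$. It therefore extends uniquely to all probability measures on $[0,\infty)$ with finite second moment.

**Theorem 2.** *Let $P_n$ be unitarily invariant sources on $\mathbb C^n$. Suppose the empirical eigenvalue distribution of $\sqrt{n\rho}$ converges weakly, in probability, to a deterministic $\alpha$ with $\int a^2\,d\alpha=1$. Then, for every $\varepsilon>0$,*

$$
\lim_{n\to\infty}\frac{R_{P_n}(\varepsilon)}{n^2}=\mathcal R_\alpha(\varepsilon):=\sup_{t>0}\Big[t\Big(1-\frac\varepsilon2\Big)-\Phi(\alpha,t)\Big].\tag{11}
$$

The proof is in Appendix A. In Eq. (10), $\beta$ describes the spectrum of the codewords, which need not equal that of the source.

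## IV. COVERING NUMBERS

In this section $n\ge2$, and the constants in $O(\cdot)$ are absolute. Let $d=2nr-r^2-1$ be the dimension of $\mathcal S_{n,r}$, and let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$.

### A. Volumes of orbits and balls

Root spectra now lie in the cone $\mathcal C=\{x_1\ge\dots\ge x_r\ge0\}$. Put $K=nr-r(r+1)/2$, so that $d=2K+r-1$. The Bures line element is $\frac12\sum_{i,j}|d\rho_{ij}|^2/(p_i+p_j)$. After integration over eigenvectors, its volume has the following density on the unit vectors of $\mathcal C$ [10]:

$$
\mathcal V(x)=\frac{\pi^K}{\prod_{i=1}^r(n-i)!}\prod_{i<j}g(x_i,x_j)\prod_ix_i^{2(n-r)},\qquad g(a,b)=\frac{(a^2-b^2)^2}{a^2+b^2}.\tag{12}
$$

We set $g(0,0)=0$. The function $\mathcal V$ is homogeneous of degree $2K$. For integers $m\ge0$, the Bures–Hall integral [10,17] reads

$$
\int_{\mathbb R_+^r}\prod_{i<j}\frac{(p_i-p_j)^2}{p_i+p_j}\prod_ip_i^{m-1/2}e^{-p_i}\,dp=\frac{\pi^{r/2}}{2^{r(r+2m-1)}}\prod_{i=1}^r\frac{i!\,\Gamma(i+2m)}{\Gamma(i+m)} .
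$$

Taking $m=n-r$ and using polar coordinates in $x$, we obtain the total volume

$$
V=\frac{\pi^{(d+1)/2}}{2^d\,\Gamma(\frac{d+1}2)}\,\mathcal M_{n,r},\qquad \mathcal M_{n,r}=\prod_{i=1}^r\frac{\Gamma(i)\,\Gamma(i+2n-2r)}{\Gamma(i+n-r)^2}.\tag{13}
$$

The factor $\mathcal M_{n,r}$ is MacMahon's number of plane partitions in an $r\times(n-r)\times(n-r)$ box. In particular $\mathcal M_{n,n}=1$.

**Lemma 1.** *For a unit vector $x\in\mathcal C$, let $\Omega_x\subseteq\mathcal S_{n,r}$ consist of the states whose root spectrum is within $2n^{-2}$ of $x$. Then $\operatorname{vol}\Omega_x\ge e^{-O(r\log n)}\mathcal V(x)$.*

*Proof.* For $a\ge b\ge0$, the function $g(a,b)$ is nondecreasing in $a$, and also under a common positive shift of $a$ and $b$. Hence $\mathcal V(x+u)\ge\mathcal V(x)$ for $u\in\mathcal C$.

The vectors $u\in\mathcal C$ with $\|u\|\le n^{-2}$ have Lebesgue measure $e^{-O(r\log n)}$. The corresponding points $x+u$ lie in the cone over the root spectra of $\Omega_x$, truncated at radius $1+n^{-2}$. The integral of $\mathcal V$ over this truncated cone is

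$$\frac{(1+n^{-2})^{d+1}}{d+1}\operatorname{vol}\Omega_x\le e\operatorname{vol}\Omega_x .\qquad∎$$

**Lemma 2.** *For each $\sigma\in\mathcal S_{n,r}$ there is a 1-Lipschitz map $\mathbb R^d\to(\mathcal S_{n,r},d_B)$ with the following property. For every $\theta>0$, the image of the centred Euclidean ball of radius $\theta e^{\theta^2}$ contains the Bures ball of radius $\theta$ about $\sigma$.*

*Proof.* Suppose $\sigma=ww^\dagger$ has rank $r$. The $n\times r$ matrices $z$ with $w^\dagger z$ Hermitian form a real space $H$ of dimension $d+1$ containing $w$. By polar decomposition, each $\rho\in\mathcal S_{n,r}$ equals $zz^\dagger$ for some $z$ with $w^\dagger z\ge0$. For this $z$ we have $\|z-w\|_2=d_B(\rho,\sigma)$.

Compose the exponential map of the unit sphere of $H$ at $w$ with $z\mapsto zz^\dagger$. Both maps are 1-Lipschitz, and $2\arcsin(\theta/2)\le\theta e^{\theta^2}$ for $\theta\le\sqrt2$. For $\sigma$ of lower rank, take a locally uniform limit of these maps. ∎

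In particular,

$$
\operatorname{vol}\{\rho:D(\rho,\sigma)\le s\}\le\omega_d\,s^{d/2}e^{ds}.\tag{14}
$$

Rogers [18] proved that a ball of radius $\varrho\ge1$ in $\mathbb R^d$ can be covered by $O(d^{5/2})\varrho^d$ unit balls. By Lemma 2, a Bures ball of radius $\theta\ge\sqrt\varepsilon$ can therefore be covered by at most

$$
O(d^{5/2})\,(\theta^2/\varepsilon)^{d/2}e^{d\theta^2}\tag{15}
$$

balls of radius $\sqrt\varepsilon$ centred in $\mathcal S_{n,r}$.

### B. Uniform asymptotics

Equation (14) gives a lower bound on the covering number. The upper bound must also handle states with many small or nearly equal eigenvalues. Appendix B uses Eq. (6) to treat all spectra at once.

**Proposition 2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\varepsilon_0n^{-2}\le\varepsilon\le\varepsilon_0$, let $N=\lfloor d/(2e\varepsilon)\rfloor$, and let $x\in\mathcal C$ be a unit vector. For some unit vector $w\in\mathcal C$, the $N^{-1}$-neighbourhood in $\mathcal S_{n,r}$ of the orbit of $x$ can be covered by at most*

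$$
\frac{\mathcal V(w)}{\omega_d\,\varepsilon^{d/2}}\;e^{O(d\sqrt\varepsilon+r\log n)}\tag{16}
$$

*balls of radius $\sqrt\varepsilon$ centred in $\mathcal S_{n,r}$. If $r=n$, one can take $\|w-x\|^2=O(\varepsilon\log(1/\varepsilon))$.*

**Theorem 3.** *Uniformly for $n\ge2$, $1\le r\le n$ and $0<\varepsilon\le1$,*

$$
\log\mathcal N_{n,r}(\varepsilon)=\frac d2\log\frac1{4\varepsilon}+\log\mathcal M_{n,r}+O\big(d\sqrt\varepsilon+r\log n\big).\tag{17}
$$

*Proof.* By Eq. (13), the two main terms equal $\log[V/(\omega_d\varepsilon^{d/2})]+O(\log d)$. The lower bound then follows from Eq. (14).

For $\varepsilon_0n^{-2}\le\varepsilon\le\varepsilon_0$, choose an $N^{-1}$-net of root spectra. It has $e^{O(r\log n)}$ elements. Apply Proposition 2 to each of them, and use Lemma 1 to bound $\mathcal V(w)$ by $e^{O(r\log n)}V$. This proves the upper bound in that range.

For $\varepsilon>\varepsilon_0$ the upper bound follows by monotonicity. For $\varepsilon<\varepsilon_0n^{-2}$, start from the cover at $\varepsilon_0n^{-2}$, whose error term is $O(r\log n)$, and refine it by Eq. (15). ∎

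A direct way to describe a state is to quantize its Cholesky factor on a unit sphere of dimension $n^2-1$. This costs about $\frac12n^2\log(1/\varepsilon)$ nats. For large $n$ and small $\varepsilon$, Theorem 3 shows that the optimal saving is one bit per real parameter, whatever the relation between $n$ and $\varepsilon$.

## V. APPLICATION TO HILBERT–SCHMIDT, BURES–HALL AND WORST-CASE SOURCES

Here $r=n$ and $d=n^2-1$. Let $P$ be the normalized Bures volume on a set $\Omega$. For $\tau>d$, Eq. (14) gives

$$\int e^{-\tau D(\rho,\sigma)}\,d\mathrm{vol}(\rho)\le\pi^{d/2}\,\tau\,(\tau-d)^{-d/2-1}.$$

The Gibbs inequality with $\tau=d/(2\varepsilon)$ then yields the Shannon lower bound

$$
R_P(\varepsilon)\ge\log\frac{\operatorname{vol}\Omega}{\omega_d\,\varepsilon^{d/2}}-O(d\varepsilon+\log d),\qquad 0<\varepsilon\le\tfrac14 .\tag{18}
$$

### A. Sources with a limiting spectrum

**Theorem 4.** *Let $\int a^2d\alpha=1$, and suppose $\chi(\alpha)=\frac12\iint\log g(a,b)\,d\alpha(a)\,d\alpha(b)$ is finite. As $\varepsilon\to0$,*

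$$
\mathcal R_\alpha(\varepsilon)=\frac12\log\frac1{2\varepsilon}+\frac14+\chi(\alpha)+o(1).\tag{19}
$$

*Proof.* For fixed $\varepsilon$ and $n\to\infty$, Stirling's formula gives

$$
\frac1{n^2}\log\frac{\mathcal V(x)}{\omega_d\,\varepsilon^{d/2}}=\frac12\log\frac1{2\varepsilon}+\frac14+\frac1{n^2}\sum_{i<j}\log g(\sqrt n\,x_i,\sqrt n\,x_j)+o(1).\tag{20}
$$

Let $x$ be a sorted and normalized sample of size $n$ from $\alpha$. By the strong law for U-statistics, the normalized sum in Eq. (20) converges almost surely to $\chi(\alpha)$. Fix such a sequence, along which the empirical laws and second moments also converge.

Theorem 2 applies to the normalized volume on $\Omega_x$. Lemma 1 and Eq. (18) thus give the lower bound in Eq. (19).

Theorem 2 also applies to the uniform source on the orbit of $x$. Its rate is at most the logarithm of the bound (16). For $\eta>0$, the function $\log(g+\eta)$ is Lipschitz with constant $O(\eta^{-1/2})$. Hence the normalized sum in Eq. (20), evaluated at $w$, has upper limit at most

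$$
\frac12\iint\log(g+\eta)\,d\alpha\,d\alpha+O\Big(\sqrt{\varepsilon\log(1/\varepsilon)/\eta}\Big).
$$

Let $\varepsilon\to0$ and then $\eta\to0$. ∎

The functional $\chi$ is a Bures counterpart of Voiculescu's free entropy [19].

For Hilbert–Schmidt states with equal system and ancilla dimensions, $\alpha$ is the quarter-circle law on $[0,2]$. Appendix D evaluates $\chi$ and gives

$$
\mathcal R_{\rm HS}(\varepsilon)=\frac12\log\frac1{2\varepsilon}+\frac12-\frac{1+2G}{\pi}+o(1),\tag{21}
$$

where $G$ is Catalan's constant.

### B. The worst case

**Theorem 5.** *For every $\varepsilon>0$,*

$$
\lim_{n\to\infty}\frac1{n^2}\sup_PR_P(\varepsilon)=\mathcal R^*(\varepsilon):=\sup_\alpha\mathcal R_\alpha(\varepsilon).\tag{22}
$$

*Here $P$ runs over all sources on $\mathbb C^n$, and $\alpha$ over probability measures on $[0,\infty)$ with second moment one. With $\varphi=1-\varepsilon/2$ and absolute constants $c_1,c_2>0$,*

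$$
\mathcal R^*(\varepsilon)=\tfrac12\log\tfrac1{4\varepsilon}+O(\sqrt\varepsilon)\quad(\varepsilon\le\tfrac14),\qquad c_1\varphi^4\le\mathcal R^*(\varepsilon)\le c_2\varphi^4\quad(0<\varphi\le\tfrac12).\tag{23}
$$

The first estimate in Eq. (23) follows from Theorem 3 and from Eq. (18) with $\Omega=\mathcal S_{n,n}$. The remaining claims are proved in Appendix C.

The source used in this lower bound is the Bures–Hall ensemble. It is therefore the hardest source to describe, up to $O(\sqrt\varepsilon)$ per parameter in large dimension. By Eq. (21), Hilbert–Schmidt states need about $0.079$ fewer bits per parameter as $\varepsilon\to0$.

## VI. SUMMARY AND OUTLOOK

We expanded the moments of the root fidelity between two orbits as positive sums over partitions containing a staircase. This determines the limiting rate–distortion function, at every distortion, of unitarily invariant ensembles with a limiting spectrum and no loss of trace. It also gives covering numbers for every rank, with an error per parameter that vanishes as $n\to\infty$ and $\varepsilon\to0$ in any order.

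Two questions remain open. First, $\mathcal R^*(\varepsilon)$ is a lower bound on the exponent of $\mathcal N_{n,n}(\varepsilon)$, and we have shown agreement only up to $O(\sqrt\varepsilon)$. We do not know whether they coincide. Second, it would be useful to identify the optimal codeword spectrum $\beta$ in Eq. (10), even for Hilbert–Schmidt states.

## APPENDIX A: PROOF OF EQ. (11)

For nonnegative vectors $a,b$ with diagonal matrices $A,B$, put

$$
\Phi_n(a,b)=n^{-2}\log\big\langle e^{tn\|AUB\|_1}\big\rangle .
$$

In Steps 1–3, the entries of $a,b$ lie in a fixed compact subset of $(0,\infty)$ and have limiting laws $\alpha,\beta$. The letter $C$ denotes constants depending on this set and on $t$.

Let $z$ be the vector of eigenvalues of $AUBU^\dagger$, so that $z_i\in[1/C,C]$. Since $\langle s_\mu(z)\rangle=s_\mu(a)s_\mu(b)/s_\mu(1^n)$, Theorem 1 gives

$$
e^{n^2\Phi_n(a,b)}=\frac{s_\delta(1^n)}{s_\delta(a)s_\delta(b)}\sum_{\mu\supseteq\delta}\langle T_\mu(z)\rangle,\qquad T_\mu(z)=\frac{(tn)^k}{k!}f^{\mu/\delta}s_\mu(z),\tag{A1}
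$$

where $k=|\mu/\delta|$.

*Step 1: long rows can be discarded.* Fix $z$. Take a semistandard tableau of shape $\delta$ with probability proportional to its weight in $s_\delta(z)$. Row-insert a word whose length is Poisson with mean $tn\sum_i z_i$, and whose letters are independent with probabilities proportional to $z_i$. By the Robinson–Schensted–Knuth correspondence, the resulting shape has law proportional to $T_\mu(z)$.

By Schensted's theorem, $\mu_1-\delta_1$ is at most the length of the longest weakly increasing subsequence of the word. The expected number of such subsequences of length $j$ is

$$
\frac{(tn)^js_{(j)}(z)}{j!}\le\frac{(Cn)^j\,2^{n+j}}{j!}.
$$

This is below $1/2$ for $j=(M-1)n$, if the integer $M$ is a large enough constant. Thus the partitions with $\mu_1\le Mn$ carry at least half of the sum in Eq. (A1). There are at most $2^{(M+1)n}$ of them.

*Step 2: adding few cells loses little.* Let $\delta\subseteq\mu\subset\mu'$, with $\mu'_1\le(M+1)n$ and $j=|\mu'/\mu|$. Then

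$$
f^{\mu/\delta}f^{\mu'/\mu}\le f^{\mu'/\delta},\qquad f^{\mu'/\mu}s_\mu(z)\le\Big(\sum_iz_i^{-1}\Big)^js_{\mu'}(z),\qquad f^{\mu'/\mu}\ge\Big(\frac j{Cn}\Big)^j .
$$

The first inequality follows by concatenating tableaux. The second is Pieri's rule for the dual of the defining representation. For the third, fill the at most $(M+2)n$ antidiagonals of $\mu'/\mu$ in turn, each in arbitrary order, and use $m!\ge(m/e)^m$ and Jensen's inequality.

Together with $(k+j)!/k!\le(Cn^2)^j$, these inequalities give

$$
T_\mu(z)\le(Cn^2/j)^{2j}\,T_{\mu'}(z).\tag{A2}
$$

*Step 3: reduction to finitely many profiles.* Fix a large integer $Q$. Consider the finitely many profiles bounded by $M+1$ whose breakpoints, and values at breakpoints, are multiples of $1/Q$.

Given $\mu\supseteq\delta$ with $\mu_1\le Mn$, let $\psi(m/Q)$ be the least multiple of $1/Q$ exceeding $\mu_i/n+1/Q$, where $i=\max(1,\lfloor(m-1)n/Q\rfloor)$. For large $n$ this defines one of these profiles. The partition $\mu^{(n)}(\psi)$ contains $\mu$ and has $O(Mn^2/Q)$ additional cells.

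By Eq. (A2), replacing $\mu$ by $\mu^{(n)}(\psi)$ costs at most a factor $\exp(Cn^2Q^{-1}\log Q)$. Conversely, each single term is a lower bound on the sum. Using Eqs. (8) and (9) and letting $Q\to\infty$, we obtain

$$
\lim_{n\to\infty}\Phi_n(a,b)=\sup_\psi\big[c(\psi)+|\psi|\log t+E(\psi)+J(\psi,\alpha)+J(\psi,\beta)\big].\tag{A3}
$$

*Step 4: optimization over the codeword spectrum.* Let $\Phi_n^*(a)=\max_{\|b\|^2\le n}\Phi_n(a,b)$. By scaling, the maximum is attained at $\|b\|^2=n$.

For bounded $a$, the inequality $\|AU(B-B')\|_1\le\|A\|_\infty\|B-B'\|_1$ shows that $\Phi_n$ is $W_1$-Lipschitz in the empirical law of $b$, uniformly in $n$. The probability measures on $[0,\infty)$ with second moment at most one form a $W_1$-compact set. The measures $\beta$ allowed in Eq. (10) are dense in this set. Hence Eq. (A3) implies $\Phi_n^*(a)\to\Phi(\alpha,t)$.

Next, $\|(A-A')UB\|_1\le\|A-A'\|_2\|B\|_2$ shows that $\Phi_n^*$ is $t$-Lipschitz, for $W_2$, in the empirical law of $a$. This proves the Lipschitz property of $\Phi$. It also extends the convergence to every sequence $a$ whose empirical laws converge in $W_2$.

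*Step 5: the rate.* A net on the sphere of purifications gives

$$
R_P(\varepsilon)\le2n^2\log(1+2/\sqrt\varepsilon)\tag{A4}
$$

for every source. In Eq. (7), put $a=\sqrt n\,x$ and $\tau=tn^2$. Any $t$ at which the bracket is nonnegative satisfies $t\varepsilon/4\le n^{-2}R_x(\varepsilon/2)$. So $t$ may be restricted to a bounded interval independent of $n$. Since $\Phi_n^*$ is 1-Lipschitz in $t$, Eq. (11) follows for deterministic spectra.

Finally, suppose sources $P,P'$ can be coupled with $\langle D(\rho,\rho')\rangle\le\eta^2$. Data processing and Minkowski's inequality give

$$
R_P\big((\sqrt\varepsilon+\eta)^2\big)\le R_{P'}(\varepsilon).\tag{A5}
$$

Under the hypotheses of Theorem 2, all second moments equal one. The empirical laws therefore converge to $\alpha$ in $W_2$, in mean square. Keeping the eigenvectors fixed, we can couple $P_n$ to a source with deterministic spectrum so that $\eta\to0$. Apply Eq. (A5) in both directions. The function $\mathcal R_\alpha$ is finite and convex, hence continuous, and Eq. (11) follows. ∎

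## APPENDIX B: PROOF OF EQ. (16)

In the stated range, $\log N=O(\log n)$ and $nr/N=O(\varepsilon)$.

*Step 1: lifting the small eigenvalues.* Put $h=5r/\sqrt N=O(\sqrt\varepsilon)$, and choose $\varepsilon_0$ so that $h\le1$. Add $h/\sqrt r$ to each of the $r$ entries of $x$ and normalize. Call the result $\tilde x$, and let $p=\tilde x^2$. Then $Np_r\ge6r$.

Let $\rho,\tilde\rho$ be the diagonal states with root spectra $x,\tilde x$. Soft thresholding of singular values is the proximal map of a multiple of the trace norm, so it is nonexpansive in $\|\cdot\|_2$. It also commutes with left and right multiplication by unitaries. Apply it at level $h/\sqrt r$ to the unnormalized purifications in Eq. (3). This gives

$$
D(\rho,U\rho U^\dagger)\le(1+h)^2D(\tilde\rho,U\tilde\rho U^\dagger).
$$

Set $N'=N/(1+h)^2$. Since $\mathcal F^N\le e^{-ND}$, Eq. (6) implies

$$
\big\langle e^{-N'D(\rho,U\rho U^\dagger)}\big\rangle\ge\frac{\pi_\lambda^2}{q_\lambda},\qquad \pi_\lambda=f^\lambda s_\lambda(p),\qquad q_\lambda=\frac{(f^\lambda)^2s_\lambda(1^n)}{f^{(2\lambda+\delta)/\delta}} .\tag{B1}
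$$

*Step 2: choice of $\lambda$.* The numbers $\pi_\lambda$ form the Schur–Weyl distribution on partitions of $N$ with at most $r$ rows. O'Donnell and Wright [20] proved that under this distribution

$$\langle\lambda_i\rangle\ge Np_i-2\sqrt{N\min(1,rp_i)}.$$

Since $Np_r\ge6r$, we get $\langle\lambda_r\rangle\ge r$. Hence $\lambda_r\ge r$ with probability at least $1/N$. There are at most $(N+1)^r$ partitions, so we can fix $\lambda$ with

$$
\lambda_r\ge r,\qquad\pi_\lambda\ge e^{-O(r\log n)}.\tag{B2}
$$

*Step 3: estimate of $q_\lambda$.* The skew shape in Eq. (B1) is only translated if $\delta$ is replaced by $(r-1,\dots,0)$. We make this replacement. Put $\mu=2\lambda+\delta$ and $l_i=\lambda_i+r-i$. The formulas of Frobenius, Weyl and Aitken read

$$
f^\lambda=\frac{N!\,\Delta(l)}{\prod_i l_i!},\qquad s_\lambda(1^n)=\Delta(l)\prod_{i=1}^r\frac{(l_i+n-r)!}{l_i!\,(n-i)!},\qquad f^{\mu/\delta}=\frac{(2N)!\,\Delta(2l)}{\prod_i(2l_i)!}\,s^*_\delta(\mu).
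$$

Here $s^*_\delta$ is the shifted Schur function. Okounkov and Olshanski [21] showed that

$$
s^*_\delta(\mu)=\sum_T\prod_{(u,v)\in\delta}\big(\mu_{T(u,v)}-v+u\big).
$$

The sum runs over fillings of $\delta$ by $1,\dots,r$ that decrease weakly along rows and strictly down columns.

Put $m_i=\lambda_i-i+1\ge1$. Every cell has $v-u\le r-2$, so $\mu_i-v+u\ge2m_i$. It follows that

$$
s_\delta^*(\mu)\ge s_\delta(2m)=2^{\binom r2}\prod_{i<j}(m_i+m_j).
$$

We also have $\Delta(l)=\Delta(m)$, $\prod_i\binom{2l_i}{l_i}\le4^{N+\binom r2}$ and $\binom{2N}N\ge4^N/(2N+1)$. The powers of two cancel, leaving

$$
q_\lambda\le\frac{2N+1}{\prod_i(n-i)!}\prod_{i<j}\frac{(m_i-m_j)^2}{m_i+m_j}\prod_i(m_i+n)^{n-r}.
$$

Let $v_i=\sqrt{m_i}+\sqrt n$ and $w=v/\|v\|$. Since $g$ does not decrease under a common shift, the right-hand side is at most $(2N+1)\pi^{-K}\mathcal V(v)$. Moreover $\|v\|\le\sqrt N+\sqrt{nr}$. Homogeneity and Eq. (B2) now give

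$$
\Lambda:=\frac{q_\lambda}{\pi_\lambda^2}\le\mathcal V(w)\,(N/\pi)^{d/2}\,e^{O(d\sqrt\varepsilon+r\log n)}.\tag{B3}
$$

*Step 4: the cover.* Let $\gamma(s)$ be the probability that $D(\rho,U\rho U^\dagger)\le s$. The average in Eq. (B1) equals

$$e^{-2N'}+\int_0^2N'e^{-N's}\gamma(s)\,ds .$$

Hence some $s\in[0,2]$ satisfies $\gamma(s)\ge e^{N's}/[(2N'+1)\Lambda]$.

Take an $N^{-1}$-net of the orbit. The logarithm of its size is $O(nr\log n)$. By a union bound, some $O(nr\log n)/\gamma(s)$ independent uniform points of the orbit come within $\sqrt s$ of every net point, with positive probability. The balls of radius $\theta=\sqrt s+2/N$ about these points cover the $N^{-1}$-neighbourhood of the orbit. Their number is at most $\Lambda e^{-N'\theta^2+O(\log n)}$.

If $\theta>\sqrt\varepsilon$, refine each ball by Eq. (15). For small $\varepsilon_0$ we have $N'-d=N(1-O(\sqrt\varepsilon))>0$, and

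$$
\sup_{\theta>0}\,(\theta^2/\varepsilon)^{d/2}e^{-(N'-d)\theta^2}=\Big(\frac d{2e(N'-d)\varepsilon}\Big)^{d/2}.
$$

This quantity is at least one, by the choice of $N$. So, whether or not refinement is needed, the number of balls is at most $\Lambda e^{O(\log n)}$ times this quantity. Equation (B3) and $\omega_d=(2\pi e/d)^{d/2}e^{O(\log d)}$ then give Eq. (16).

*Step 5: location of $w$ when $r=n$.* We have

$$f^\lambda\le \frac{N!}{\prod_i\lambda_i!},\qquad s_\lambda(p)\le s_\lambda(1^n)\prod_i p_i^{\lambda_i},\qquad s_\lambda(1^n)\le\binom{N+n^2}{n^2}.$$

Therefore

$$
\pi_\lambda\le\exp\big[O(n^2\log(1/\varepsilon))-N\,\mathrm{KL}(\lambda/N\,\|\,p)\big].
$$

With Eq. (B2), this gives $\|\sqrt{\lambda/N}-\tilde x\|^2\le\mathrm{KL}(\lambda/N\,\|\,p)=O(\varepsilon\log(1/\varepsilon))$. Both $\|\tilde x-x\|$ and $\|w-\sqrt{\lambda/N}\|$ are $O(\sqrt\varepsilon)$, which completes the proof. ∎

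## APPENDIX C: PROOF OF EQS. (22) AND (23)

The lower bound in Eq. (22) follows from Theorem 2.

For the upper bound, we first reduce to invariant sources. Rotate $\rho$ by an independent Haar unitary $U$, encode $\rho'=U\rho U^\dagger$ as $\sigma'$, and output $\sigma=U^\dagger\sigma'U$. Then

$$I(\rho;\sigma)\le I(\rho;\sigma'\mid U)\le I(\rho';\sigma').$$

Next, round the root spectrum to an $\eta$-net. Its index costs at most $n\log(1+2/\eta)$ nats. By Eq. (A4), the convex function $\mathcal R^*$ is finite and hence continuous. In view of Eq. (A5), it suffices to bound $\sup_xR_x(\varepsilon)$.

Write $\rho=u\rho_1+(1-u)\rho_2$, where $u\rho_1$ is the part of $\rho$ with eigenvalues above $M/n$. The state $\rho_1$ has rank at most $n/M$. A net therefore supplies $\sigma_1$ with $D(\rho_1,\sigma_1)\le\varep\/2$, at a cost of $O_\varepsilon(n^2/M)$ nats.

* If $1-u\le\varepsilon/4$, let $\sigma_2$ be any fixed state.
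* Otherwise $\rho_2$ is uniform on an orbit with eigenvalues at most $4M/(\varepsilon n)$. Encode it as $\sigma_2$ at distortion $\varepsilon$.

In both cases, joint concavity of $\sqrt{\mathcal F}$ shows that $u\sigma_1+(1-u)\sigma_2$ has mean distortion at most $\varepsilon$. Uniformly bounded rescaled spectra have subsequences satisfying the hypothesis of Theorem 2. Hence

$$\limsup_{n\to\infty} n^{-2}\sup_xR_x(\varepsilon)\le\mathcal R^*(\varepsilon)+O_\varepsilon(1/M).$$

Letting $M\to\infty$ proves Eq. (22).

For the upper bound at low fidelity, set $k=\lceil4n\varphi^2\rceil$. Suppose first that $\sum_{i>k}p_i\ge1/2$. Since $p_i\le1/k$ for $i>k$, we have $\operatorname{tr}\sqrt\rho\ge\sqrt k/2$. The maximally mixed state then has root fidelity at least $\varphi$ with $\rho$.

Otherwise $\rho\ge\rho_1/2$ for a state $\rho_1$ of rank at most $k$. It then suffices to approximate $\rho_1$ with root fidelity $\sqrt2\,\varphi$. A Euclidean ball of radius $\sqrt{1-2\varphi^2}$ meets the unit sphere of $\mathbb C^{n\times k}$ in a cap of angular radius at most $\arccos(\sqrt2\,\varphi)$. Rogers' bound thus gives a code of length

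$$-nk\log(1-2\varphi^2)+O(\log n).$$

Dividing by $n^2$ gives $\mathcal R^*(\varepsilon)\le c_2\varphi^4$.

For the lower bound, take the flat spectrum of rank $k=\lfloor n\varphi^2/4\rfloor$. For any unit vector $y$, the function $U\mapsto\|XUY\|_1$ is $k^{-1/2}$-Lipschitz in $\|\cdot\|_2$. Its mean is at most $\sqrt{k/n}\le\varphi/2$, by concavity of $\sqrt{\mathcal F}$.

An $L$-Lipschitz function $h$ on $U(n)$ satisfies $\log\langle e^{\tau(h-\langle h\rangle)}\rangle\le C\tau^2L^2/n$ with an absolute constant $C$ [22]. Equation (7) therefore gives

$$
R_x(\varepsilon)\ge\sup_{\tau\ge0}\Big[\frac{\tau\varphi}2-\frac{C\tau^2}{nk}\Big]=\frac{nk\varphi^2}{16C}.
$$

Dividing by $n^2$ gives $\mathcal R^*(\varepsilon)\ge c_1\varphi^4$. ∎

## APPENDIX D: PROOF OF EQ. (21)

Let $s,s'$ be independent semicircular variables on $[-2,2]$. Their logarithmic energy is $\langle\log|s-s'|\rangle=-1/4$. Thus

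$$\chi=-\tfrac12-\langle\log|s+is'|\rangle .$$

For $v\ge0$, the logarithmic potential of the semicircle law at $2iv$ is $\operatorname{arsinh}v-\frac12(\sqrt{1+v^2}-v)^2$. Consequently,

$$
\begin{aligned}
\langle\log|s+is'|\rangle&=\frac4\pi\int_0^1\sqrt{1-v^2}\,\Big[\operatorname{arsinh}v-\frac12-v^2+v\sqrt{1+v^2}\Big]dv\\
&=\frac4\pi\int_0^{\pi/2}\cos^2\theta\,\operatorname{arsinh}(\sin\theta)\,d\theta-\frac14 .
\end{aligned}
$$

Use $\int_0^{\pi/2}\operatorname{arsinh}(\sin\theta)\,d\theta=G$, and integrate the $\cos2\theta$ term by parts. The last integral equals $G/2-\pi/8+1/4$. Hence $\chi=\frac14-(1+2G)/\pi$, and Eq. (19) gives Eq. (21). ∎
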